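# Iterative Randomization Saves Parameters Only after Polynomially Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning a random network to approximate a target within $\epsilon$ costs about $\log_2(1/\epsilon)$ random weights per target parameter. Chijiwa et al. [5] proposed to lower this cost by repeatedly overwriting pruned weights with fresh draws (IteRand), and left the best possible saving open. We prove that, at bounded depth, $\epsilon^{-o(1)}$ draws per weight save nothing to leading order as $\epsilon\to0$, whatever rule selects the weights to overwrite. For one-layer targets this holds in every architecture. For deep targets it holds in architectures with $o(\log(1/\epsilon))$ neurons. In contrast, three draws per weight would halve the size if discarded draws could be recovered. For one-layer targets and a random network of depth $L$, we also show that $\epsilon^{-1/L+o(1)}$ draws are necessary and sufficient to remove the logarithmic overhead. The main tool is an inequality that compares an adaptively re-sampled network with a network of independent Gaussian weights.

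## 1 Introduction

The lottery ticket hypothesis of Frankle and Carbin [6] concerns sparse subnetworks that train as well as the network containing them. Its strong form, put forward by Ramanujan et al. [16], asks for a subnetwork that is already accurate with its random initial weights. Such subnetworks exist under logarithmic over-parameterization [14, 15], and the logarithm is necessary [15].

Chijiwa et al. [5] proposed to replace the extra parameters by time. Their algorithm, IteRand, periodically re-draws pruned weights. They showed that, for a fixed target size, of order $1/\epsilon$ draws per weight allow a constant over-parameterization, and they asked whether their width bound can be improved.

However, no tight lower bound was known for this process. With $N$ weights and $R$ draws per weight there are $(R+1)^N$ possible outcomes. Counting them leaves room for a saving by a factor $\log_2(R+1)$. The count ignores that a new draw destroys the old one, so each value must be kept or given up before its replacement is seen.

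In this paper, we show that this restriction eliminates the whole saving unless $R$ is polynomial in $1/\epsilon$. For one-layer $d\times d$ targets and any fixed depth $L\ge5$, we obtain three regimes.

| Draws per weight | Least number of random weights as $\epsilon\to0$ |
|---|---|
| $1\le R\le\epsilon^{-o(1)}$ | $(1+o(1))\,d^2\log_2(1/\epsilon)$ |
| $R=\epsilon^{-\gamma}$, $0<\gamma<1/L$ | $\Theta(d\log(1/\epsilon))$, with constants depending only on $\gamma,L$ |
| $R=\epsilon^{-\gamma}$, $\gamma>1/L$ | bounded |

The first row is the main result. It extends to deep targets, with $d^2$ replaced by their number of degrees of freedom, under a condition on the number of neurons.

## 2 Background

In this section, we recall IteRand and the two closest results. Neither result is used in our proofs.

**Notation and setup.** An *architecture* is a finite directed acyclic graph with $d$ inputs that have no incoming edges, $d$ outputs that have no outgoing edges, $n$ hidden neurons and $N\ge1$ edges. Its depth is the length of a longest path. Edge $e$ has weight $\theta_e$. Hidden neurons apply the ReLU $\sigma$, and outputs are linear. Sparse layers and skip connections are allowed. Pruning sets any chosen subset of the weights to zero.

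IteRand alternates two operations. It updates a mask with the edge-popup algorithm [16], and it replaces some of the pruned weights by independent draws.

**Theorem 2.1** (informal statement of the lower bound in [15]). *If pruning a random network approximates each $d\times d$ linear map of norm at most one within $\epsilon$, with probability at least $1/2$, then $N=\Omega(d^2\log(1/\epsilon))$.*

**Theorem 2.2** (informal statement of Theorem 4.1 in [5]). *For targets of width $d$ and depth $l$, a random network of width $2d$ and depth $2l$ suffices if each weight may be drawn $\widetilde O(ld^{3/2}/\epsilon)$ times.*

## 3 Method

In this section, we define a class of procedures that contains IteRand with any score function, data set and hyperparameters.

### 3.1 Re-sampling procedures

A *procedure with $T$ steps* is adapted to a filtration $(\mathcal F_t)$. It starts from independent $U[-1,1]$ weights $\theta(0)$. At step $t$, using $\mathcal F_{t-1}$, it selects one edge or stays idle. The selected weight is overwritten by $X_t\sim U[-1,1]$, which is independent of $\mathcal F_{t-1}$. The outcome is $\theta=\theta(T)$.

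The procedure has *$R$ draws* if it selects each edge at most $R-1$ times. We then take $T=N(R-1)$. It may know the target, use private randomness and perform unlimited computation. Simultaneous re-draws are covered by carrying them out one at a time.

Stopping a procedure at a fixed step gives another procedure. So does restricting it to a subset of the edges.

### 3.2 Overwriting and recall

**Overwriting.** This is the model above, and the operation performed by IteRand. The mask is chosen at the end, with full knowledge of $\theta$.

**Recall.** For comparison, we also consider a model in which all $R$ draws of every edge are revealed, and each edge is then pruned or given any one of its draws. Overwriting is meant unless recall is mentioned.

## 4 Theoretical results

### 4.1 Setup

A target is a network
$$f(x)=F_l\,\sigma(F_{l-1}\cdots\sigma(F_1x)),\qquad F_i\in\mathbb R^{d\times d},\quad\|F_i\|_{\rm Frob}\le1 .$$
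Put
$$D=ld^2-(l-1)d,\qquad B=\log_2(1/\epsilon).$$
Thus $D$ is the number of target weights, less one rescaling symmetry for each hidden neuron.

Fix an architecture and $R$. The *success probability* $\pi(f)$ is the supremum, over procedures with $R$ draws, of the probability that some pruning $g$ of the outcome satisfies
$$\|f(x)-g(x)\|_2\le\epsilon\quad\text{for all }x\in[0,1]^d .$$
Lower bounds on this domain also apply to the larger domain $[-1,1]^d$ used in [5]. The architecture may depend on $\epsilon$, but not on $f$. Limits are taken as $\epsilon\to0$ with $d,l,L$ fixed.

### 4.2 Formulation and main results

**Theorem 4.1 (Main Theorem).** *Fix $d,l,L$ and $\eta\in(0,1/2)$, with $d\ge3$ if $l\ge2$. Let $m_0=0$ if $l=1$, and $m_0=d+(l-1)d^2$ otherwise.*

*(a) There are a ball $\mathcal O$ in the space of target weights and a constant $C$ such that, for every architecture of depth at most $L$, every $R$ and every $\epsilon\in(0,1)$,*
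$$\mathbb E_{f\sim{\rm Unif}(\mathcal O)}\,\pi(f)\le2^{N+m_0n}\,(4NR)^C\,\epsilon^{(1-\eta)D}.\tag{1}$$
*In particular, this tends to zero if $\log R=o(B)$, $m_0n=o(B)$ and $N\le(1-2\eta)DB$.*

*(b) There are architectures of depth $4l$ with $N\le(1+\eta)DB$ and $n=O(\sqrt B)$ for which, already with $R=1$, $\pi(f)\to1$ for every target without zero weights. For $l=1$ this holds uniformly over all targets.*

*(c) With recall and any fixed $R$, statement (b) holds with $N\le(1+\eta)DB/\log_2(R+1)$.*

Parts (a) and (b) place the threshold at $DB$ for every subpolynomial $R$. Part (c) shows that (a) cannot follow from counting outcomes. For the two-layer architecture of [5] with $l=1$, part (a) forces hidden width at least $(1/2-o(1))\,dB$ when $\log R=o(B)$.

Part (a) follows from a general inequality. Consider a directed acyclic graph whose edges are divided into $L$ *layers*, so that the layer strictly increases along every path. Mark some vertices as *terminals*, and give every vertex $x$ a color $\chi(x)$. The *word* of a path is its sequence of colors, and its *weight* is the product of its edge weights. One-vertex paths are allowed and have weight $1$.

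For terminals $a,b$ and a word $w$ with at most $L+1$ letters, let $\Psi_{a,b,w}(\theta)$ be the total weight of the paths from $a$ to $b$ with word $w$. Write $\Psi(\theta)$ for the vector of these sums. In the application, colors record activation patterns.

**Theorem 4.2 (Comparison inequality).** *For all $L,m$ and $\eta\in(0,1)$ there are $c,C\ge1$ with the following property. Let $\Lambda\ge4$. Suppose the graph has at most $m$ terminals, $m$ colors and $\Lambda$ edges. Then every procedure with at most $\Lambda-1$ steps and every Borel set $\mathcal A$ satisfy*
$$\mathbb P\big(\Psi(\theta)\in\mathcal A\big)\le\Lambda^C\;\mathbb P\big(\Psi(\Lambda^c\xi)\in\mathcal A\big)^{1-\eta},$$
*where $\xi$ has independent standard Gaussian coordinates.*

The exponent $C$ does not depend on the number of edges. A union bound over the retained draws would cost $R^N$.

The next two results describe what polynomially many draws achieve.

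**Theorem 4.3.** *Let $l=1$, $L\ge5$ and $R=\lceil\epsilon^{-\gamma}\rceil$. Let $N^*$ be the least number of weights in an architecture of depth at most $L$ with $\pi(f)\ge1/2$ for every target. If $0<\gamma<1/L$, then*
$$(1-\gamma L-o(1))\,dB\le N^*\le(1+1/\gamma+o(1))\,dB.$$
*If $\gamma>1/L$, then $N^*=O(1)$. The lower bound and the last statement hold for every $L\ge2$.*

**Theorem 4.4.** *Let $k\ge2$ and $\epsilon,\delta\in(0,1)$. Consider the fully connected architecture of depth $kl$ in which every $k$-th layer has width $d$ and the other layers have width $2kd$. If*
$$R\ge16k\,\big(2ld^{3/2}/\epsilon\big)^{1/k}\ln(N/\delta),$$
*then $\pi(f)\ge1-\delta$ for every target, even with the error measured on $[-1,1]^d$.*

For $k=2$, this uses the architecture of [5] at width $4d$, and needs roughly the square root of the number of draws in Theorem 2.2.

The formal statement in [5] has $\sqrt{\log(1/\delta)}$ in the number of draws, and that dependence needs correction. Its proof treats $R^2$ overlapping pairs of draws as independent. Take $l=d=1$, $f(x)=x$, $\epsilon=1/2$ and hidden width two. With probability $4^{-R}$, all draws available to the first layer are negative, so $g(1)=0$. This probability exceeds $\delta$ when $R=O(\sqrt{\log(1/\delta)})$ and $\delta$ is small.

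### 4.3 Proof ideas for Theorem 4.1

The lower bound has two ingredients. The first is to condition on the last draw that matters. The following lemma is an adaptive counterpart of polynomial anti-concentration [4].

**Lemma 4.5.** *Let $Q$ be a nonzero multilinear polynomial in the $N$ weights, with integer coefficients and degree at most $k$. For every procedure with $R$ draws and every $\kappa\in(0,1)$,*
$$\mathbb E|Q(\theta)|^{-\kappa}\le\Big(\frac{N^2R}{1-\kappa}\Big)^k.$$

**Proof.** We use induction on $k$. If $Q$ is constant, then $|Q|\ge1$.

Otherwise, consider the event that the last step overwriting a variable of $Q$ is step $t$, and that it overwrites $e$. Write $Q=Q_0+\theta_eQ_1$, where $Q_1\ne0$ and neither $Q_i$ involves $\theta_e$. On this event,
$$Q(\theta)=Q_0(\theta(t-1))+X_t\,Q_1(\theta(t-1)).$$
For every real $z$ we have $\mathbb E|X_t-z|^{-\kappa}\le1/(1-\kappa)$. Dropping the indicator of the event, its contribution is at most
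$$\mathbb E|Q_1(\theta(t-1))|^{-\kappa}/(1-\kappa).$$
If no variable of $Q$ is overwritten, the same argument applies to the initial value of any one of them. There are at most $1+NT\le N^2R$ cases, and the induction hypothesis applies to each $Q_1$. ∎

Consider the simplest case, $l=d=1$ and $f(x)=x$. The value $g(1)$ is the sum of path weights in one of at most $2^N$ subgraphs. Lemma 4.5 and Markov's inequality give
$$\pi(f)\le2^N\big(N^2R/(1-\kappa)\big)^L\epsilon^\kappa .$$
So re-sampling replaces only about $L\log_2R$ weights in total.

This argument charges for one constraint, whereas we must charge for all $D$. The last draw may be shared by every constraint. Moreover, a network can produce small factors and reuse them for many outputs, and a linear form with coefficients $1,q,q^2,\dots$ can be steered very accurately (Lemma B.2).

The second ingredient deals with this difficulty. We repeatedly replace the last relevant draw by an independent Gaussian, at polynomial cost. Once enough replaced edges are reached along disjoint paths, their noise covers the influence of a whole class of other edges. That class can then be made Gaussian in one step, however large it is. Edges that cannot be reached along new disjoint paths lie behind a small separator, and they pass to a simpler class. A well-founded induction shows that boundedly many steps replace every edge. Appendix A contains the full argument, and Appendices B and C prove the remaining statements.

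## 5 Related work

**Lottery ticket hypothesis.** Malach et al. [13] proved the strong hypothesis with polynomial overhead. Orseau et al. [14] and Pensia et al. [15] reduced the overhead to a logarithm, the latter through Lueker's subset-sum theorem [12]. Later work treats smaller depth [3], quantized weights [10] and small perturbations of the weights [20]. Our constructions use the link-by-link scheme of [13, 15], a second-moment argument of the kind used for number partitioning [9], and the splitting $wx=w\sigma(x)-w\sigma(-x)$ from [5].

**Re-sampling and rewriting.** Slot machines [1] select each weight from several stored draws, much as in the recall model. Weight recycling [7] reuses values already present in the network. Overwriting a memory cell until its random content is acceptable is studied as a rewritable channel [11]. Correcting a residual on decreasing scales appears in [14] and in the programming of analog memories [18].

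**Proof techniques.** Our replacement scheme is a hybrid argument in the style of Lindeberg. Its termination proof is modeled on PET induction [2] and on the regularization of polynomials [8]. We also use the standard count of linear pieces along a line [19] and the recovery of weights from the boundaries of linear regions [17].

## 6 Limitations

(1) The constant $C$ in Theorem 4.1 is extremely large. The theorem concerns high accuracy at a fixed target size, and it does not contradict the gains measured in [5] at moderate accuracy.

(2) For deep targets, the sharp threshold requires $n=o(B)$, because we take a union bound over activation patterns. We do not know whether this condition is necessary.

(3) Bounded depth is necessary. Appendix C gives deeper networks with $N=O(B/\log B)$ and $R=O(B^3)$.

(4) The constants in Theorem 4.3 do not match. Our upper bounds use procedures that know the target, so they give no guarantee for the score updates of IteRand. We do not treat shared weights.

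## 7 Conclusion

We determined the leading-order size needed for pruning with subpolynomially many re-samplings at bounded depth, in all architectures for one-layer targets and in architectures with few neurons for deep targets. It equals the size needed for pruning alone. The obstruction is the loss of overwritten values. Polynomially many draws overcome it, and for one-layer targets the exponent needed to remove the overhead is the reciprocal of the depth.

## A Proof of the lower bound (Theorem 4.1(a))

### A.1 Settings

We work in the setting of Theorem 4.2. Let $E$ be the edge set, and let $\Delta\le(L+1)m^{L+3}$ be the dimension of $\Psi$. A path uses at most one edge of each layer, so $\Psi$ is affine in the weights of any one layer. The letter $C$ denotes constants that may change from line to line. Since $\Lambda\ge4$, constant factors can be absorbed into $\Lambda^C$.

Let $\xi$ be independent of the procedure. For $S\subseteq E$ and $s\ge1$, define the *hybrid weights*
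$$\theta^{S,s}_e=\begin{cases}s\,\xi_e,&e\in S,\\ \theta_e,&e\notin S.\end{cases}$$
Fix $\mathcal A$, and let $p(S,s)$ be the supremum of $\mathbb P(\Psi(\theta^{S,s})\in\mathcal A)$ over procedures with at most $\Lambda-1$ steps. Theorem 4.2 is the case $S=\emptyset$ of the following statement.

**Theorem A.1.** *There are $c,C\ge1$, depending only on $L,m,\eta$, such that for every $S\subseteq E$ and $s\in[1,\Lambda]$,*
$$p(S,s)\le\Lambda^C\,p(E,\Lambda^c)^{1-\eta}.$$

### A.2 Proof of Theorem A.1

We use induction on $L$, for all $m$ and $\eta$ at once. For $L=0$, the vector $\Psi$ is constant and the claim is trivial. From now on, assume the theorem for $L-1$.

**Lemma A.2 (Last draw).** *If $S\ne E$, then some $e\notin S$ satisfies $p(S,s)\le3s\Lambda^2\,p(S\cup\{e\},s)$.*

**Proof.** Fix a procedure with $T\le\Lambda-1$ steps. Consider the case in which the last step overwriting an edge outside $S$ is step $t$, and this edge is $e$. The hybrid is then obtained from $\theta(t-1)^{S,s}$ by putting $X_t$ in coordinate $e$.

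The variable $X_t$ is independent of $(\theta(t-1),\xi)$, and its density is at most $3s$ times that of $s\xi_e$. Also, $\theta(t-1)$ is the outcome of a procedure. So this case contributes at most $3s\,p(S\cup\{e\},s)$.

If no edge outside $S$ is overwritten, those edges keep their independent initial values, and the same bound holds with any $e\notin S$. There are at most $1+|E|T\le\Lambda^2$ cases. Choose $e$ to maximize $p(S\cup\{e\},s)$. ∎

**Lemma A.3 (Widening).** *Suppose some weights are independent centered Gaussians, independent of the other weights. Multiplying them by $\kappa\ge1$ decreases $\mathbb P(\Psi\in\mathcal A)$ by a factor of at most $\kappa^{L\Delta}$.*

**Proof.** Treat one layer at a time and condition on all other weights. Then $\Psi$ is a constant plus a centered Gaussian vector of rank at most $\Delta$. On its support, the density of this vector is at most $\kappa^\Delta$ times the density of its multiple by $\kappa$. ∎

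We next describe classes of edges that influence $\Psi$ through the same few quantities. Write $e^-$ and $e^+$ for the tail and head of $e$.

A *tag* is a pair consisting of a vertex and a word of at most $L+1$ letters. The *start tag* of a path consists of its first vertex and its word. The *end tag* consists of its last vertex and its word. Let $U,V$ be sets of tags.

- A path is *$U$-minimal* if its start tag lies in $U$ and no proper final segment has its start tag in $U$.
- A path is *$V$-minimal* if its end tag lies in $V$ and no proper initial segment has its end tag in $V$.
- The pair $(U,V)$ *screens* $e$ if every path from a terminal to $e^-$ has a final segment with start tag in $U$, and every path from $e^+$ to a terminal has an initial segment with end tag in $V$.

Let $\alpha_{e,u}$ be the total weight of the $U$-minimal paths that end at $e^-$ and have start tag $u$. Let $\beta_{e,v}$ be the total weight of the $V$-minimal paths that begin at $e^+$ and have end tag $v$. Put
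$$z_e=\alpha_e\otimes\beta_e\in\mathbb R^{U\times V},\qquad r=|U||V|.$$
If $e$ is in layer $j$, then $\alpha_e$ depends only on earlier layers and $\beta_e$ only on later layers. Each entry of $z_e$ is a sum of at most $\Lambda^L$ products of at most $L$ weights. Hence, under any hybrid with $s\le\Lambda$,
$$\mathbb E\|z_e\|^a\le\Lambda^{C(a,L,r)}\qquad(a>0).\tag{2}$$

Suppose $(U,V)$ screens $e$. Then every terminal-to-terminal path through $e$ splits uniquely into a prefix, a $U$-minimal path, the edge $e$, a $V$-minimal path and a suffix. Conversely, every such concatenation is a path, because the graph is acyclic. Given the two tags, sum over all prefixes in layers below $j$ and all suffixes in layers above $j$, recording their terminals and the concatenated word. These sums do not depend on $e$. They define a linear map $\Phi:\mathbb R^{U\times V}\to\mathbb R^\Delta$, depending only on weights outside layer $j$, such that
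$$\partial\Psi/\partial\theta_e=\Phi(z_e)\quad\text{for every screened edge $e$ of layer $j$.}\tag{3}$$

A *fan* for $e$ consists of one path counted by $\alpha_{e,u}$ for each $u\in U$, and one path counted by $\beta_{e,v}$ for each $v\in V$. Its *upstream interior* is the set of vertices that occur on the former paths in a position other than the first. Its *downstream interior* is the set of vertices that occur on the latter paths in a position other than the last. Edges are *separated* if they have fans with pairwise disjoint upstream interiors and pairwise disjoint downstream interiors.

**Lemma A.4.** *Let $r,M\ge1$ be integers and $K=4r+2M$. Let $e_1,\dots,e_K$ be separated edges of layer $j$, and put $\Sigma=\sum_kz_{e_k}z_{e_k}^\top$. If all weights are independent $N(0,s^2)$ variables with $s\in[1,\Lambda]$, then*
$$\mathbb P\big(\lambda_{\min}(\Sigma)\le t^2\big)\le\Lambda^{C(L,r,M)}\,t^M\qquad(0<t\le1).$$

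**Proof.** Fix a unit vector $Y\in\mathbb R^{U\times V}$, viewed as a matrix, and choose $(u,v)$ with $|Y_{uv}|\ge r^{-1/2}$. For a vertex $x$ and a word $w$ of any length, define recursively
$$h(x,w)=\begin{cases}Y_{(x,w),v},&(x,w)\in U,\\[2pt] \sum_{e:\,e^+=x}\theta_e\,h\big(e^-,\chi(e^-)w\big),&\text{otherwise.}\end{cases}$$
Then $y_k:=(Y^\top\alpha_{e_k})_v$ equals $h(e_k^-,\chi(e_k^-))$.

Let $x_0,\dots,x_i$ be the path with start tag $u$ in the fan of $e_k$, and let $w_a$ be the word of its final segment from $x_a$. We have $h(x_0,w_0)=Y_{uv}$, and $(x_a,w_a)\notin U$ for $a\ge1$.

Reveal the incoming weights of the vertices in topological order. When $x_a$ is reached, for $a\ge1$, the variable $h(x_a,w_a)$ is conditionally a centered Gaussian with standard deviation at least $|h(x_{a-1},w_{a-1})|$. A standard Gaussian $G$ satisfies $\mathbb E|G|^{-1/2}\le2$. Hence the conditional expectation of
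$$\big|h(x_a,w_a)/h(x_{a-1},w_{a-1})\big|^{-1/2}$$
is at most $2$. By separation, each vertex reveals at most one such ratio over all $k$. Therefore
$$\mathbb E\prod_k|y_k|^{-1/2}\le r^{K/4}\,2^{KL}.$$

Now condition on the layers below $j$. For each $k$, use the mirror-image recursion with boundary values $Y^\top\alpha_{e_k}$ on $V$. Along the fan path with end tag $v$, it starts at $y_k$ and finishes at $\langle Y,z_{e_k}\rangle$. Reveal outgoing weights in reverse topological order. Again each vertex reveals at most one ratio, so
$$\mathbb E\prod_k|\langle Y,z_{e_k}\rangle|^{-1/2}\le r^{K/4}\,4^{KL}.$$
By Markov's inequality, $\mathbb P(\max_k|\langle Y,z_{e_k}\rangle|\le2t)\le Ct^{K/2}$.

Take a $t^2$-net of the unit sphere with at most $(3/t^2)^r$ points. If $\lambda_{\min}(\Sigma)\le t^2$ and all $\|z_{e_k}\|\le1/t$, then some net point $Y$ has $\max_k|\langle Y,z_{e_k}\rangle|\le2t$. This has probability at most $Ct^{K/2-2r}=Ct^M$. By (2), the probability that some $\|z_{e_k}\|$ exceeds $1/t$ is at most $\Lambda^Ct^M$. ∎

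For $r\ge1$ and $\zeta\in(0,1)$, put $K(r,\zeta)=4r+2\lceil5r/\zeta\rceil$.

**Lemma A.5 (Replacing a class).** *Let $J\subseteq S$ and $I\subseteq E\setminus S$ be sets of edges of layer $j$, all screened by $(U,V)$. Suppose $J$ consists of $K(r,\zeta)$ separated edges. Then, for $s\in[1,\Lambda]$,*
$$p(S,s)\le\Lambda^C\,p(S\cup I,\Lambda s)^{1-\zeta},\qquad C=C(L,m,r,\zeta).$$

**Proof.** Fix a procedure. Put
$$\Sigma=\sum_{e\in J}z_ez_e^\top,\qquad\Sigma'=\sum_{e\in I\cup J}z_ez_e^\top,\qquad M=\lceil5r/\zeta\rceil,$$
where the $z_e$ are computed from the hybrid $\theta^{S,s}$.

We first control $\lambda_{\min}(\Sigma)$. Delete layer $j$, which leaves $L-1$ layers. Take as terminals the endpoints of the edges in $J$ and the vertices occurring in the tags of $U\cup V$. Refine the coloring by giving each of these vertices its own color. The numbers of terminals and colors are bounded in terms of $m,r,\zeta$.

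The refined word of a path determines whether it is minimal with a given tag. So $\Sigma$ is a function of the path sums of this new graph. Apply Theorem A.1 for $L-1$ with $\eta=1/2$, and then Lemma A.4 with $\Lambda^c$ in place of $\Lambda$. Under the hybrid, we obtain
$$\mathbb P\big(\lambda_{\min}(\Sigma)\le t^2\big)\le\Lambda^Ct^{M/2}.$$
Since $M/4>r/\zeta$, the matrix $\Sigma$ is almost surely invertible and
$$\mathbb E\,\lambda_{\min}(\Sigma)^{-r/\zeta}\le\Lambda^C.\tag{4}$$

Next, condition on the procedure and on the Gaussians outside $I\cup J$. By (3), $\Psi=\Psi_0+\Phi(Z)$, where $\Psi_0$ and $\Phi$ are fixed and $Z$ is the sum of the vectors $z_e$, $e\in I\cup J$, each multiplied by its weight. Under the hybrid,
$$Z\sim N(\mu,s^2\Sigma),\qquad\mu=\sum_{e\in I}\theta_ez_e.$$
If every edge of $I\cup J$ is instead given the weight $\Lambda s\xi_e$, then $Z\sim N(0,\Lambda^2s^2\Sigma')$.

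Let $\|\cdot\|_{\rm old}$ and $\|\cdot\|_{\rm new}$ be the norms defined by the inverses of these two covariance matrices. The new covariance dominates twice the old one. Also $\mu^\top(\Sigma')^{-1}\mu\le\sum_{e\in I}\theta_e^2\le\Lambda$, so $\|\mu\|_{\rm new}\le1$. Thus, for every $z$,
$$\|z\|_{\rm new}^2\le2\|z-\mu\|_{\rm new}^2+2\le\|z-\mu\|_{\rm old}^2+2.$$
The ratio of the old density to the new density is therefore at most
$$\rho:=3\Lambda^r\big(\operatorname{tr}\Sigma'/\lambda_{\min}(\Sigma)\big)^{r/2}\ge1.$$
By (2), (4) and the Cauchy–Schwarz inequality, $\mathbb E\rho^{1/\zeta}\le\Lambda^C$.

Let $q_{\rm old}$ and $q_{\rm new}$ be the two conditional probabilities of $\{\Psi\in\mathcal A\}$. Then
$$q_{\rm old}\le\min(1,\rho q_{\rm new})\le\rho\,q_{\rm new}^{1-\zeta}.$$
Hölder's inequality gives $\mathbb Eq_{\rm old}\le\Lambda^C(\mathbb Eq_{\rm new})^{1-\zeta}$. Finally, Lemma A.3 applied to $S\setminus J$ gives $\mathbb Eq_{\rm new}\le\Lambda^{L\Delta}p(S\cup I,\Lambda s)$. ∎

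**Proof of Theorem A.1.** We enlarge $S$ to $E$ by a bounded number of applications of Lemmas A.2 and A.5. The construction is deterministic.

We maintain a family of *classes*. A class has a layer $j$, a pair $(U,V)$, a *budget* $\zeta>0$, a set $I\subseteq E\setminus S$, and a list of *witnesses* in $S$. Its edges and witnesses lie in layer $j$ and are screened by $(U,V)$. The witnesses are separated, by fans that we fix. The sets $I$ partition $E\setminus S$.

Initially there is one class for each layer. It has budget $\eta/L$ and no witnesses, and both $U$ and $V$ consist of all tags whose vertex is a terminal.

*Cleaning a class.* Let $X^-$ and $X^+$ be the unions of the upstream and downstream interiors of its witnesses. An edge $e\in I$ stays in the class if it has a fan whose two interiors avoid $X^-$ and $X^+$, respectively.

Otherwise some tag obstructs such a fan. Suppose it is $u\in U$; the case of $V$ is symmetric. Then every $U$-minimal path to $e^-$ with start tag $u$ meets $X^-$ after its first vertex. This includes the case in which there is no such path. Put
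$$U'=(U\setminus\{u\})\cup\{(x,w):x\in X^-,\ w\text{ is shorter than the word of }u\}.$$
The pair $(U',V)$ screens $e$. Indeed, a path from a terminal to $e^-$ has a $U$-minimal final segment. Either its start tag lies in $U\setminus\{u\}$, or it has a proper final segment beginning in $X^-$.

Move $e$ to a new *child* class with the pair $(U',V)$ and no witnesses. Each cleaning creates at most one child for each obstructing tag.

*The process.* Whenever a class is created, including at the start, check whether $U$ or $V$ is empty. If so, its edges lie on no terminal-to-terminal path. We add them to $S$, which does not change $p$, and close the class. Otherwise we clean it.

While $S\ne E$, take the edge given by Lemma A.2 and add it to $S$. Its class has been cleaned, so this edge can be made a new witness, separated from the earlier ones. If the class now has $K=K(r,\zeta/2)$ witnesses, apply Lemma A.5 with parameter $\zeta/2$ to its remaining edges and close it. If it has fewer, clean it again. After each use of Lemma A.5, replace $\Lambda$ by $\Lambda^2$ in later applications, so that the condition $s\le\Lambda$ persists. This only enlarges the set of procedures in the definition of $p$.

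A class is cleaned at most $K$ times, so it has at most $b=K(|U|+|V|)$ children. Give each child the budget $\zeta/(2b)$.

*Termination.* The *type* of a class is $(\nu_{L+1},\dots,\nu_1)$, where $\nu_i$ is the number of tags with an $i$-letter word in $U$ plus the number in $V$. A child loses one tag and gains only shorter ones, so its type is lexicographically smaller than its parent's.

Moreover, $|X^\pm|\le KL(|U|+|V|)$. Thus the type and budget of a class bound its number of children, and they leave only finitely many possibilities for a child's type and budget.

The lexicographic order on $\mathbb N^{L+1}$ is a well-order. Induction along it, for all budgets at once, shows that the type and budget of a class bound its number of descendants and confine their types and budgets to a finite set. Apply this to the $L$ initial classes. The numbers of classes and witnesses, and all constants in the applications of the two lemmas, are bounded in terms of $L,m,\eta$. Each use of Lemma A.2 creates a witness, so the process reaches $S=E$ in boundedly many steps.

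*The total loss.* The parameters of Lemma A.5 used by a class and its descendants sum to at most $\zeta/2+b\cdot\zeta/(2b)=\zeta$, by induction. All such parameters therefore sum to at most $\eta$, and the product of the exponents is at least $1-\eta$. In terms of the original $\Lambda$, chaining the inequalities gives
$$p(S,s)\le\Lambda^C\,p(E,s')^{1-\eta}\quad\text{for some }s'\in[1,\Lambda^c],$$
where $c,C$ depend only on $L,m,\eta$. Lemma A.3 replaces $s'$ by $\Lambda^c$. ∎

### A.3 From path sums to ReLU networks

For $H\subseteq E$, let $G_H(\theta)$ be the $d\times d$ matrix of total path weights from the inputs to the outputs in $H$.

**Lemma A.6.** *Suppose a pruning $g$ of a network of depth at most $L$ approximates $x\mapsto Fx$ within $\epsilon$ on $[0,1]^d$. Then, for some $H\subseteq E$, every column of $G_H(\theta)-F$ has norm at most $\epsilon':=8d(N+1)^L\epsilon$.*

**Proof.** Group the hidden neurons by the length of a longest path ending at them, and restrict $g$ to a line. On an interval where the activation states of all earlier groups are fixed, the next group has affine pre-activations. It cuts the interval into at most $N+1$ pieces. So the activation pattern has at most $P=(N+1)^L$ breakpoints on the line.

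Put $h=1/(4dP)$ and take $x$ uniformly from $[0,1/2]^d$. The segment from $x$ to $x+h\mathbf e_i$ contains a breakpoint with probability at most $2hP=1/(2d)$. Hence, for some $x$, the points $x,x+h\mathbf e_1,\dots,x+h\mathbf e_d$ have the same pattern.

Let $H$ consist of the retained edges that touch no inactive neuron. At these $d+1$ points, $g$ agrees with the linear map $G_H(\theta)$. Taking differences bounds each column error by $2\epsilon/h=\epsilon'$. ∎

**Lemma A.7.** *Let $l\ge2$ and $d\ge3$. There are a ball $\mathcal O$ of targets, $m_0$ test points in $[0,1]^d$ and a constant $C$ with the following property. For any prescribed values at the test points, a uniform $f\in\mathcal O$ is within $\epsilon$ of all of them with probability at most $C\epsilon^D$.*

**Proof.** Take a small ball in the hyperplane $\sum_ix_i=1$, centered at $(1/d,\dots,1/d)$. Since $d\ge3$, we can circumscribe $l-1$ simplices about it so that all $(l-1)d$ points of tangency are distinct. For $1\le k<l$, let the rows of $A_k$ be the barycentric coordinates of the $k$-th simplex, extended linearly to $\mathbb R^d$. Put $A_0=A_l=I$.

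Choose $F_k$ to be a small positive multiple of $A_kA_{k-1}^{-1}$, with $\|F_k\|_{\rm Frob}<1$. From now on write $A_k=F_k\cdots F_1$, which only rescales these matrices.

All hidden neurons are active near the center. At the tangency point belonging to neuron $i$ of layer $k$, that neuron has pre-activation zero, and all other hidden pre-activations are positive. So there is a nearby open set on which exactly this neuron is inactive. On these $1+(l-1)d$ open sets, $f$ is linear, with matrices
$$A_l\qquad\text{and}\qquad A_l-A_lA_k^{-1}\mathbf e_i\mathbf e_i^\top A_k .$$
Choose $d$ linearly independent test points in each set, with no hidden pre-activation equal to zero. Their patterns persist under small changes of the target weights.

The test values smoothly determine the displayed matrices. Hence they smoothly determine $A_l$ and the line spanned by each row of each $A_k$ with $1\le k<l$. The map $(F_k)\mapsto(A_k)$ is a local diffeomorphism. The map from target weights to test values therefore has rank at least $d^2+(l-1)d(d-1)=D$. On a small enough ball $\mathcal O$, some $D$ of its coordinates have a bounded joint density. ∎

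**Proof of Theorem 4.1(a).** Assign to each edge the layer equal to one plus the length of a longest path ending at its tail. Take the inputs and outputs as terminals, and put $\Lambda=4NR$.

Suppose $l=1$, and let $\mathcal O$ be the Frobenius unit ball. By Lemma A.6 and Theorem 4.2 with one color,
$$\pi(f)\le\Lambda^C\sum_{H\subseteq E}\mathbb P\big(\|G_H(\Lambda^c\xi)-F_1\|_{\max}\le\epsilon'\big)^{1-\eta}.$$
For fixed $\xi$, the fraction of $F_1\in\mathcal O$ that satisfy the inequality is at most $C(\epsilon')^D$. Averaging over $f$, Jensen's inequality and Fubini's theorem give (1).

Suppose $l\ge2$. Fix a mask and the activation state of every hidden neuron at every test point. There are at most $2^{N+m_0n}$ choices. In the masked graph, color each hidden neuron by its list of states, and give the terminals one further color.

When these are the actual states, the test values of $g$ are a fixed linear function of $\Psi(\theta)$. Apply Theorem 4.2 to the event that this linear function is within $\epsilon$ of the values of $f$ at all test points. Sum over the choices and average over $f$ as before, now using Lemma A.7. This gives (1). ∎

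## B Constructions

### B.1 Proof of Theorem 4.1(b) and (c)

Recall with $R=1$ is ordinary pruning, so one construction proves both parts.

**Lemma B.1 (One link).** *Fix $R$. For each $k$ there is an architecture of depth four, with one input, one output, $(1+o(1))k^2$ weights and $O(k)$ neurons, that has the following property as $k\to\infty$. Uniformly in $|w|\le2$, with probability $1-o(1)$, some choice in the recall model computes $x\mapsto w'x$ for $x\ge0$, where*
$$|w-w'|\le(R+1)^{-(k^2-2k^{1.9})}.$$

**Proof.** Use three fully connected hidden layers. The first has $\lceil\sqrt k\rceil$ neurons, and the third has $k$. The second has $k$ *main* neurons and three spare groups, of sizes $\lceil k^{0.6}\rceil$, $\lceil k^{0.7}\rceil$ and $\lceil k^{0.6}\rceil$. Only the edges leaving main neurons will use more than their first draw. Each assertion about the random weights below holds with probability $1-o(1)$.

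Every neuron $a$ of the second layer is reached by a path whose two weights lie in $[1/2,1]$. Keep one such path for each $a$, so that it outputs $c_ax$ with $c_a\in[1/4,1]$.

Let $v_b$ be the output weight of neuron $b$ of the third layer. At least $k/5$ of these weights are at least $1/2$, and at least $k/5$ are at most $-1/2$. Delete the neurons with $|v_b|<k^{-0.1}$, of which there are at most $2k^{0.9}$. Condition on the weights revealed so far.

Let $y_{ab}$ be the value chosen for edge $ab$, with zero meaning that it is pruned. If $\sum_ac_ay_{ab}\ge0$ for every $b$, then the network computes $w'x$ with $w'=\sum_{a,b}c_av_by_{ab}$. Call $c_av_by_{ab}$ the *contribution* of the edge.

*Main edges.* There are $Q\ge(R+1)^{k^2-2k^{1.9}}$ choices for the edges leaving main neurons. Call a choice *tame* if its total contribution is at most $k^{1.1}$ in absolute value, and $|\sum_{a\text{ main}}c_ay_{ab}|\le k^{0.55}$ for every $b$. By Hoeffding's inequality, each choice is tame with probability $1-o(1)$. By Markov's inequality, at least $Q/2$ choices are tame.

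The difference between the totals of two distinct choices contains an independent uniform draw whose coefficient is at least $k^{-0.1}/4$ in absolute value. So the totals are within $2/Q$ with probability at most $8k^{0.1}/Q$. By Markov's inequality, at most $k^{0.2}Q$ ordered pairs of choices, including equal pairs, are this close.

Let $\varphi(z)$ count the tame choices whose total is within $1/Q$ of $z$. Then $\int\varphi\ge1$ and $\int\varphi^2\le2k^{0.2}$. By the Cauchy–Schwarz inequality, $\{\varphi>0\}$ has measure at least $k^{-0.2}/2$. It therefore contains a set $W$ of measure $\Omega(k^{-1.3})$ that lies in an interval of length $1/32$.

*Spare edges.* We keep only spare edges with positive weight. Keep all such edges from the first group. They add $\Omega(k^{0.6})$ to every sum $\sum_ac_ay_{ab}$, so these sums are positive for every tame choice. Their total contribution is $s_1=O(k^{1.6})$.

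The second group has $\Omega(k^{1.7})$ positive edges with contributions in $[1/64,1/32]$, and $\Omega(k^{1.7})$ with contributions in $[-1/32,-1/64]$. Adding such edges one at a time gives a total $s_2$ for which
$$W':=w-s_1-s_2-W\subseteq[0,1/8].$$

The third group has $\Omega(k^{1.6})$ edges to neurons with $v_b\ge1/2$. Their contributions are independent and have density at least $1/2$ on $[0,1/8]$. Since $W'$ has measure $\Omega(k^{-1.3})$, one of them lies in $W'$. Keep that edge and the corresponding tame choice. Then $|w-w'|\le1/Q$. ∎

**Proof of Theorem 4.1(b) and (c).** Put
$$k=\Big\lceil\sqrt{(1+\eta/2)B/\log_2(R+1)}\Big\rceil.$$
Mark one incoming link of each hidden neuron of the target. Replace each of the $D$ unmarked links by an independent copy of the architecture of Lemma B.1 with parameter $k$. Replace each marked link by a copy with parameter $\lceil\sqrt k\rceil$. The result has depth $4l$, $(1+o(1))Dk^2$ weights and $O(k)$ neurons. Every link receives a nonnegative input.

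Process the marked links in the order of the layers. If the current target weight is $w\ne0$, its copy realizes some $w'=(1+o(1))w$. Multiply all incoming target weights of that neuron by $w'/w$, and divide its outgoing weights by the same positive number. This preserves $f$ and makes the marked link exact.

All target weights change by factors $1+o(1)$, so they stay in $[-2,2]$. Lemma B.1 now realizes every unmarked weight within $o(\epsilon)$. The resulting error on $[0,1]^d$ is $o(\epsilon)$. For $l=1$ there are no marked links, and the estimates are uniform in $f$. ∎

### B.2 Proof of Theorem 4.4

**Lemma B.2 (Successive correction).** *Let $0<q\le1/8$ and $|w|\le1$. Suppose $c_j/(4q)^j\in[1-q,3]$ for $0\le j<k$. There are intervals $I_j\subseteq[-1,1]$ of length $q$, each determined by $w$, the numbers $c_i$ and $v_0,\dots,v_{j-1}$, such that*
$$v_j\in I_j\text{ for all }j\quad\Longrightarrow\quad\Big|w-\sum_{j<k}c_jv_j\Big|\le(4q)^k .$$

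**Proof.** Suppose that $y=(w-\sum_{i<j}c_iv_i)/(4q)^j$ lies in $[-1,1]$, and put $a=c_j/(4q)^j$. Some $v^*\in[-1,1]$ has $|y-av^*|\le q$. Every $v$ within $q$ of $v^*$ then has $|y-av|\le4q$, which continues the induction. ∎

**Proof of Theorem 4.4.** Put $\epsilon_1=\epsilon/(2ld^{3/2})$ and $q=\epsilon_1^{1/k}/8$. Each block of $k$ layers will approximate one target matrix $F$.

Prune the $k-1$ wide layers of the block into $2kd$ disjoint chains, indexed by an input $i$, a sign $\tau$ and $j\in\{0,\dots,k-1\}$. In chain $(i,\tau,j)$, re-draw $j$ of the edges until they lie in $[4q,4q(1+1/k)]$, and the others until they lie in $[1-q/k,1]$. If $\tau=-1$, negate the interval for the first edge. The chain outputs $c_j\sigma(\tau x_i)$, where $c_j/(4q)^j\in[1-q,3]$.

For each $i$, $\tau$ and output $a$, re-draw the $k$ final edges in order, using the intervals of Lemma B.2 with $w=\tau F_{ai}$. Every prescribed interval has length at least $q/k$. So the probability that some edge exhausts its draws is at most $N\exp(-Rq/(2k))\le\delta$.

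Since $x_i=\sigma(x_i)-\sigma(-x_i)$, each output coordinate of the block differs from that of $Fx$ by at most $\epsilon_1\|x\|_1$. The Euclidean error of the block is at most $d\epsilon_1\|x\|_2$. The target layers are $1$-Lipschitz and fix the origin. By induction on the blocks, the final error on $[-1,1]^d$ is at most
$$\big((1+d\epsilon_1)^l-1\big)\|x\|_2\le2ld^{3/2}\epsilon_1=\epsilon .\qquad∎$$

## C Polynomially many draws (Theorem 4.3)

**Lower bound.** Take $f(x)=x/d$. For $H\subseteq E$, put
$$Q_H(\theta)=\det\big(d\,G_H(\theta)-I\big).$$
Changing one weight changes $G_H$ by a multiple of a fixed matrix of rank at most one. Hence $Q_H$ is multilinear. It has integer coefficients, degree at most $dL$ and constant term $\pm1$.

On success, Lemma A.6 and Hadamard's inequality give $|Q_H(\theta)|\le(d\epsilon')^d$ for some $H$. By Lemma 4.5 and Markov's inequality,
$$\pi(f)\le2^N\Big(\frac{N^2R}{1-\kappa}\Big)^{dL}\big(8d^2(N+1)^L\epsilon\big)^{\kappa d}.$$
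We may assume $N\le dB$. With $\kappa=1-1/B$, the condition $\pi(f)\ge1/2$ gives
$$N\ge d\,(B-L\log_2R)-O(\log B),$$
which is the claimed bound.

**Upper bounds.** If $\gamma>1/L$, apply Theorem 4.4 with $l=1$, $k=L$ and $\delta=1/2$.

If $\gamma<1/L$, put $k=\lfloor1/\gamma\rfloor+1$ and $q=(\epsilon/d^{3/2})^{1/k}/8$. For each input $i$ and each $j<k$, use Lemma B.1 with one draw to approximate the link weight $2(4q)^j$ within $(4q)^j$. Each copy needs at most $(1+o(1))B$ weights. Its output, used as a hidden neuron, is $c_jx_i$ with $c_j/(4q)^j\in[1,3]$.

Join these $kd$ neurons to all outputs, and re-draw the joining edges according to Lemma B.2. Since $1/k<\gamma$, we have $Rq\to\infty$, so this succeeds with probability $1-o(1)$. Every matrix entry has error at most $\epsilon/d^{3/2}$, and hence the output error is at most $\epsilon$. The depth is five, and the number of weights is at most $(k+o(1))\,dB$. ∎

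**Unbounded depth.** Finally, let $l=1$ and $q=1/B$, and take $k=O(B/\log B)$ with $(4q)^k\le\epsilon/d^{3/2}$. Attach one chain of $k$ neurons to each input. Re-draw its first edge into $[1-q/k,1]$ and its other edges into $[4q,4q(1+1/k)]$. Join every chain neuron directly to every output, and apply Lemma B.2. With $R=\lceil B^3\rceil$, this succeeds with probability $1-o(1)$ and uses $kd(d+1)=O(B/\log B)$ weights. The bound on the depth in Theorem 4.1(a) therefore cannot be removed.
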